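# Instance Optimality and the Lower Restricted Isometry Property from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven and Gribonval showed that a possibly non-linear inverse problem admits an *instance optimal* decoder exactly when its measurement operator satisfies a *Lower Restricted Isometry Property* (LRIP). Their proof treats the two implications separately. We obtain both, with the same constants and in the same generality, as the two signs of one absolute-value inequality. Their non-uniform recovery theorem follows from the same inequality. The simplification is structural: once unfolded, each implication uses as many elementary inequalities as in the original proof, namely three and five. We prove that these numbers cannot be lowered.

## 1. Introduction

An ill-posed inverse problem can only be solved with prior knowledge about the signal, often expressed by a model set. Keriven and Gribonval [7] characterized when such knowledge suffices: robust decoding is possible if and only if the measurements keep the elements of the model apart. The purpose of this note is to prove their theorem as simply as possible.

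The setting is that of [7]. Signals belong to a pseudometric set $(E,d)$ and measurements to a seminormed vector space $(F,\|\cdot\|)$. We are given an arbitrary map $\Psi:E\to F$ and a non-empty model set $\mathfrak S\subset E$. A signal $x$ is observed through
$$y=\Psi(x)+e,\tag{1}$$
where $e\in F$ is noise. A decoder is a map $\Delta:F\to E$, which may depend on $\Psi$.

**One inequality for two implications.** We compare two numbers: the decoding error $d(x,\Delta(y))$, and the distance $d(x,z)$ to an element $z$ of the model. Under either hypothesis of the theorem, the measurements control their difference. Bounding the first number by the second gives instance optimality. Bounding the second by the first gives the LRIP.

**Extent of the simplification.** The proof in [7] is already short, and the gain is modest. Its three chains of estimates, for necessity, sufficiency and non-uniform sufficiency, become a single one. If simplicity is measured instead by the number of elementary inequalities behind each implication, our proof only ties with [7]. Proposition 1 shows that no proof does better by that measure.

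**Outline of the paper.** Section 2 reviews earlier arguments. Section 3 states the theorem and the inequality behind it, then turns to random operators. Section 4 gives the lower bound on the number of steps. Proofs are in the appendices and rely on no cited result. Appendix A is the entire proof of the main theorem.

## 2. Related Work

**The linear case.** Cohen, Dahmen and DeVore [4] characterized instance optimality for sparse vectors by a null space property. Bourrier et al. [2] treated general models and derived instance optimality from the LRIP, using an operator-dependent norm. Bora et al. [1, Lemma 4.3] analysed approximate residual minimizers under an LRIP with additive slack.

**The non-linear case.** The closest work is [7], to which Theorems 1 and 2 below are due. Its Appendix A is the simplest earlier proof of the full equivalence that we know. Cohen, Dolbeault, Mula and Somacal [5, Theorem 2.3] prove sufficiency for Lipschitz measurements on Banach spaces by the same chain of estimates. Vayer and Gribonval [10, Section 4.2] give a Hölder version of the equivalence. Chen and Maleki [3] address the different problem of finding efficient instance optimal decoders.

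**Borrowed ideas.** The comparison of a residual minimizer with another model element, at the cost of a factor two, appears in [5, 7]. It is a form of the radius–diameter argument of optimal recovery [9]. Treating a discrepancy between measurements as noise is also done in [7]. The shape of our two-sided bound is that of the McShane–Whitney formulas for the largest and smallest Lipschitz extensions of a real function [8, 11]. What we add to the proof is the observation that a single bound of this shape contains both implications.

## 3. Equivalence between IOP and LRIP

We first consider a fixed operator, then a random one.

### 3.1. Deterministic operator

**Definition 1 (Instance Optimality Property (IOP)).** Let $A,B>0$ and $\lambda\ge0$, and let $d'$ be a pseudometric on $E$. A decoder $\Delta$ has the IOP with parameters $(A,B,d',\lambda)$ if, for all $x\in E$ and $e\in F$,
$$d\big(x,\Delta(\Psi(x)+e)\big)\le A\inf_{z\in\mathfrak S}d'(x,z)+B\|e\|+\lambda.\tag{2}$$

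The first term on the right is the modelling error. It vanishes for $x\in\mathfrak S$, whatever $A$ and $d'$ are.

**Definition 2 (Lower Restricted Isometry Property (LRIP)).** Let $\alpha>0$ and $\eta\ge0$. The operator $\Psi$ has the LRIP with parameters $(\alpha,\eta)$ if, for all $z,z'\in\mathfrak S$,
$$d(z,z')\le\alpha\|\Psi(z)-\Psi(z')\|+\eta.\tag{3}$$

The main theorem is the following. It is proved in Appendix A.

**Theorem 1 (Keriven and Gribonval [7, Theorem 1]).**

*(i) If some decoder $\Delta$ has the IOP with parameters $(A,B,d',\lambda)$, then $\Psi$ has the LRIP with parameters $(B,2\lambda)$.*

*(ii) If $\Psi$ has the LRIP with parameters $(\alpha,\eta)$, then every decoder satisfying*
$$\Delta(y)\in\operatorname*{arg\,min}_{z\in\mathfrak S}\|y-\Psi(z)\|\qquad\text{for all }y\in F\tag{4}$$
*has the IOP with parameters $(1,2\alpha,d',\eta)$, where $d'(x,z)=d(x,z)+2\alpha\|\Psi(x)-\Psi(z)\|$.*

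As in [7], the minimum in (4) is assumed to be attained. Remark 1 covers the other case.

Put $(B,\lambda)=(2\alpha,\eta)$ in case (ii). The proof shows that, under either hypothesis, the decoded signal $\tilde x=\Delta(\Psi(x)+e)$ satisfies
$$\boxed{\ \big|\,d(x,\tilde x)-d(x,z)\,\big|\le B\|\Psi(x)-\Psi(z)\|+B\|e\|+\lambda\ }\tag{5}$$
for all $x\in E$, $z\in\mathfrak S$ and $e\in F$. Each sign gives one implication.

Since (5) also holds in case (i), it says slightly more than the theorem. Any decoder with the IOP, for any $A$ and $d'$, also has it with $A=1$ and the pseudometric $d(x,z)+B\|\Psi(x)-\Psi(z)\|$, with $B$ and $\lambda$ unchanged. Applying (i) and then (ii) would instead change the decoder and double both $B$ and $\lambda$.

**Remark 1 (Approximate minimizers).** Suppose that $\Delta(y)\in\mathfrak S$ only reaches the infimum in (4) up to $\varepsilon$. Then $\|\Psi(z)-\Psi(\Delta(y))\|\le2\|y-\Psi(z)\|+\varepsilon$ for every $z\in\mathfrak S$, and the same proof gives (ii) with error $\eta+\alpha\varepsilon$.

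### 3.2. Random operator and non-uniform recovery

In case (ii), the proof of (5) at a given $z$ uses (3) only for pairs containing $z$. The non-uniform theorem of [7] therefore needs no further estimate, as shown in Appendix B.

**Theorem 2 (Keriven and Gribonval [7, Theorem 2]).** *Let $\Psi$ be random, and let $d_G$ be a pseudometric on $E$. Assume the following.*

*(a) Non-uniform LRIP: for each $z\in\mathfrak S$, with probability at least $1-\rho_1$, inequality (3) holds for all $z'\in\mathfrak S$.*

*(b) Boundedness: for each $x\in E$ and $z\in\mathfrak S$, with probability at least $1-\rho_2$, we have $\|\Psi(x)-\Psi(z)\|\le\beta\,d_G(x,z)$.*

*Fix a map $P:E\to\mathfrak S$ and a signal $x\in E$. Then, with probability at least $1-\rho_1-\rho_2$, the decoder (4) satisfies, for all $e\in F$,*
$$d\big(x,\Delta(\Psi(x)+e)\big)\le d(x,P(x))+2\alpha\beta\,d_G(x,P(x))+2\alpha\|e\|+\eta.$$

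## 4. A limit on further simplification

We now ask whether either implication can be proved from fewer inequalities.

Fix an instance of Theorem 1: the sets $E,F,\mathfrak S$, the maps $\Psi,\Delta$, the constants, the points appearing in the conclusion and, in case (i), the pseudometric $d'$. Regard $d$ and $\|\cdot\|$ as unknown non-negative functions $\delta$ and $N$. Call $(\delta,N)$ *admissible* if $\delta$ is symmetric and vanishes on the diagonal, and $N$ is absolutely homogeneous. These properties may be used free of charge.

A *step* is one of the following inequalities, taken at arbitrary specified points:

- a triangle inequality for $\delta$;
- a triangle inequality $N(a+b)\le N(a)+N(b)$;
- the hypothesis, that is, (2) in case (i) and (3) in case (ii);
- in case (ii), minimality: $N\big(y'-\Psi(\Delta(y'))\big)\le N\big(y'-\Psi(s)\big)$, with $y'\in F$ and $s\in\mathfrak S$.

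A list of steps is *sufficient* if every admissible pair that satisfies the list also satisfies the conclusion. The conclusions for (i) and (ii) are, respectively,
$$\delta(x,z)\le B\,N(\Psi(x)-\Psi(z))+2\lambda,\tag{6}$$
$$\delta(x,\tilde x)\le\delta(x,z)+2\alpha N(\Psi(x)-\Psi(z))+2\alpha N(e)+\eta.\tag{7}$$
Here $z\in\mathfrak S$, and in (6) also $x\in\mathfrak S$. This way of counting allows auxiliary points and arbitrary reasoning about real numbers. The next result is proved in Appendix C.

**Proposition 1.** *There is an instance of Theorem 1(i) for which every sufficient list has at least three steps. There is an instance of Theorem 1(ii) for which every sufficient list has at least five steps.*

Both the proof in [7] and the proof in Appendix A attain these bounds. Once unfolded, part (i) uses one triangle inequality and the IOP twice. Part (ii) uses one triangle inequality in $E$, two in $F$, the LRIP once and minimality once.

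## 5. Conclusion

The necessity and the sufficiency of the LRIP are the two signs of inequality (5). The same inequality covers approximate minimizers and non-uniform recovery. In the sense of Section 4, neither implication can be proved in fewer steps, so the saving comes from sharing one argument between them.

## Appendix A. Proof of Theorem 1

Put $(B,\lambda)=(2\alpha,\eta)$ in case (ii). For all $x\in E$, $z\in\mathfrak S$ and $y\in F$,
$$\big|d(x,\Delta(y))-d(x,z)\big|\ \le\ d(z,\Delta(y))\ \le\ B\|y-\Psi(z)\|+\lambda.$$
The first bound is the triangle inequality. In case (i), the second is the IOP for the signal $z$ with noise $y-\Psi(z)$. In case (ii), it follows from the LRIP for $z$ and $\Delta(y)$, whose images both lie within $\|y-\Psi(z)\|$ of $y$. Taking $y=\Psi(x)+e$ gives (5), since $\|y-\Psi(z)\|\le\|\Psi(x)-\Psi(z)\|+\|e\|$.

Read as a bound on $d(x,\tilde x)$, with the infimum taken over $z$, inequality (5) is (ii). Read as a bound on $d(x,z)$, with $x\in\mathfrak S$ and $e=0$, it is (i), because its special case $z=x$ gives $d(x,\tilde x)\le\lambda$. ∎

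## Appendix B. Proof of Theorem 2

Take $z=P(x)$. The events in (a) and (b) hold together with probability at least $1-\rho_1-\rho_2$. On the first, Appendix A gives (5) at this $z$ for all $e$, with $(B,\lambda)=(2\alpha,\eta)$. On the second, $\|\Psi(x)-\Psi(z)\|$ may be replaced in (5) by $\beta\,d_G(x,z)$. ∎

## Appendix C. Proof of Proposition 1

If an admissible pair violates the conclusion, every sufficient list must contain a step that this pair violates. In both instances we take $E=\{x,z,p\}$ and describe $\delta$ by the triple $\big(\delta(x,z),\delta(z,p),\delta(x,p)\big)$.

**Part (i).** Let $\mathfrak S=\{x,z\}$, $F=\{0\}$, $\Delta(0)=p$, $d'=0$ and $A=B=\lambda=1$. The IOP says that $\delta(z,p)\le1$ and $\delta(x,p)\le1$, so it holds for the metric $d=(2,1,1)$. The conclusion (6) is $\delta(x,z)\le2$.

The triples $(3,1,1)$, $(3,2,1)$ and $(3,1,2)$ all violate this conclusion. The only steps they violate are, respectively, a triangle inequality, the IOP at $z$ and the IOP at $x$. Three steps are therefore needed.

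**Part (ii).** Let $\mathfrak S=\{z,p\}$, $F=(\mathbb R^3,\|\cdot\|_1)$, $\alpha=1$ and $\eta=0$. Set
$$\Psi(z)=0,\qquad\Psi(x)=u=(1,0,0),\qquad\Psi(p)=w=(1,1,2),\qquad e=(0,1,0).$$
The LRIP holds for the metric $d=(1,4,5)$. Let $\Delta$ be the decoder (4) for $\|\cdot\|_1$, with ties resolved in favour of $p$. The point $u+e$ is at distance $2$ from both $0$ and $w$, so $\tilde x=p$. The conclusion (7) becomes
$$\delta(x,p)\le\delta(x,z)+2N(u)+2N(e).$$
Each of the following admissible pairs violates it.

| Row | $\delta$ | $N(v)$ | Only steps that can fail |
|---|---|---|---|
| 1 | $(1,4,6)$ | $\lVert v\rVert_1$ | triangle inequalities in $E$ |
| 2 | $(1,5,6)$ | $\lVert v\rVert_1$ | LRIP |
| 3 | $(1,5,6)$ | $\lvert v_1\rvert+\lvert v_2\rvert+\frac32\lvert v_3\rvert$ | minimality |
| 4 | $(1,5,6)$ | $\frac54\lVert v\rVert_1$ on $\mathbb Rw$, and $\lVert v\rVert_1$ elsewhere | triangle inequalities in $F$ with $a+b\in\mathbb Rw\setminus\{0\}$ |
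| 5 | $(1,4,5)$ | $0$ on $\mathbb Ru$, and $\lVert v\rVert_1$ elsewhere | triangle inequalities in $F$ with $a$ or $b$ in $\mathbb Ru\setminus\{0\}$ |
| 6 | $(1,4,5)$ | $0$ on $\mathbb Re$, and $\lVert v\rVert_1$ elsewhere | triangle inequalities in $F$ with $a$ or $b$ in $\mathbb Re\setminus\{0\}$ |

We check the last column for each kind of step.

- *Triangle inequalities in $E$.* In rows 2–6, $\delta$ is a metric.
- *LRIP.* Outside row 2, we have $\delta(z,p)=N(w)$.
- *Triangle inequalities in $F$.* In rows 1–3, $N$ is a norm. In row 4, $N\ge\|\cdot\|_1$, so a failure requires a modified value on the left-hand side. In rows 5 and 6, $N\le\|\cdot\|_1$, so it requires one on the right-hand side.
- *Minimality.* It holds in rows 1 and 2 by the definition of $\Delta$. For the other rows, note that the two residuals $y'$ and $y'-w$ differ by $w$. In row 4 they are both on $\mathbb Rw$ or both off it, so their order is unchanged. In row 5, if one residual is $tu$, the other is $tu\pm w$. The latter is off $\mathbb Ru$ and has norm $|t\pm1|+3>|t|$, so only the strictly smaller residual can be lowered. Row 6 is the same with $e$ in place of $u$.

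By rows 1–3, a sufficient list contains a triangle inequality in $E$, an instance of the LRIP and an instance of minimality. Suppose that one triangle inequality in $F$ failed in all of rows 4–6. By rows 5 and 6, one of $a,b$ would lie in $\mathbb Ru$ and the other in $\mathbb Re$. Then $a+b$ would have third coordinate zero, contradicting row 4. The list therefore also contains at least two triangle inequalities in $F$, and so at least five steps. ∎
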